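# On the Number of Predictors Needed for Generalized Sliced Inverse Regression to Beat the $n^{-1/4}$ Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi, Tang and Li (2026a) showed that the eigenfunctions of Generalized Sliced Inverse Regression (GSIR) can converge faster than $n^{-1/4}$, the threshold required in semiparametric inference. A downstream analysis, however, uses the $\sigma$-field generated by the estimated predictors. We ask whether this $\sigma$-field inherits the rate when the rank of the regression operator exceeds the dimension $d$ of the sufficient predictor, as it does in ordinary additive-error regression. The answer depends on the number of predictors retained. For a regular link, $d+2$ random linear combinations of the GSIR eigenfunctions attain the full $L_2$ rate of the regression operator, with no rank, eigengap or completeness condition. This rate is faster than $n^{-1/4}$ for all values of the smoothness and eigenvalue decay parameters. With $d+1$ combinations we obtain the square root of that rate. Both bounds are sharp. For every $d$ we construct a smooth model in which every choice of $d+1$ linear combinations, even by an oracle, converges more slowly than $n^{-1/4}$. In this model the first $d+1$ population eigenfunctions are exactly sufficient, and each is estimated faster than $n^{-1/4}$.

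**Keywords:** sufficient dimension reduction, Generalized Sliced Inverse Regression, central $\sigma$-field, random projection, convergence rate

## 1 Introduction

Sufficient dimension reduction (SDR) replaces a predictor $X\in\mathbb R^p$ by a few summaries that determine the conditional distribution of a response $Y$. In the linear theory initiated by Li (1991), the summaries are linear in $X$. In the nonlinear theory of Lee, Li and Chiaromonte (2013), one seeks $f:\mathbb R^p\to\mathbb R^d$ such that
$$
Y\perp\!\!\!\perp X\mid f(X). \tag{1}
$$
The estimand is the central $\sigma$-field, the smallest sub-$\sigma$-field of $\sigma(X)$ given which $X$ and $Y$ are independent. Generalized Sliced Inverse Regression (GSIR) estimates it by a few functions taken from the range of an estimated regression operator. These functions then replace $X$ as conditioning variables, for example in graphical models (Li and Kim, 2024) and in causal inference (Choi, Tang and Li, 2026b).

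Li and Song (2017) obtained a convergence rate for GSIR that is at best $n^{-1/4}$. Choi, Tang and Li (2026a) sharpened it, for the two versions GSIR-I and GSIR-II, to
$$
r_n=n^{-1/2}\epsilon_n^{(\beta\wedge1)-1}+\epsilon_n^{\beta\wedge1}+n^{-1}\epsilon_n^{-(3\alpha+1)/(2\alpha)}+n^{-1/2}\epsilon_n^{-(\alpha+1)/(2\alpha)}. \tag{2}
$$
Here $\epsilon_n$ is the Tikhonov parameter, $\alpha$ describes the eigenvalue decay and $\beta$ the smoothness. Their motivation was to pass the $n^{-1/4}$ threshold of semiparametric theory.

The rate (2) concerns functions, and it is proved when the rank of the regression operator equals the number of predictors retained. In that case the conditional mean of every function of $Y$ is linear in the predictors, so the rate passes directly to the $\sigma$-field. But the rank is typically infinite, already in the model $Y=f(X)+\varepsilon$. The conditional distribution must then be recovered nonlinearly from the predictors, and conditional expectation is not continuous in the conditioning variable. This leads to our question: *how many GSIR predictors must be kept for their $\sigma$-field to inherit the convergence rate?*

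We show that the answer is $d+2$. Let $\mathcal L$ be the root mean square kernel distance between the distribution of $Y$ given $X$ and its distribution given the estimated predictors. Put
$$
b=(\beta+\tfrac12)\wedge1,\qquad \sigma_n=n^{-1/2}\epsilon_n^{-1/(2\alpha)},\qquad \rho_n=\epsilon_n^{b}+\sigma_n. \tag{3}
$$
Our bounds on $\mathcal L$ for $k$ linear combinations of the GSIR eigenfunctions are as follows.

| Number of predictors | Random combinations, any model satisfying Assumptions 1–4 | All combinations, the model of Section 4 |
|---|---|---|
| $k\le d$ | no guarantee | $\mathcal L\ge c$ |
| $k=d+1$ | $\mathcal L=O_p(\rho_n^{1/2})$ | $\mathcal L\ge c\,\sigma_n^{1/2}$ |
| $k\ge d+2$ | $\mathcal L=O_p(\rho_n)$ | $\mathcal L\ge c\,\sigma_n$ |

When $\epsilon_n$ minimizes $\rho_n$, the two columns match, and $\rho_n\asymp n^{-\alpha b/(2\alpha b+1)}$ is always faster than $n^{-1/4}$. In contrast, $\sigma_n^{1/2}$ is always slower than $n^{-1/4}$. Thus no amount of smoothness makes up for one missing predictor.

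Within SDR, Luo (2026) allows infinite rank and discusses the redundancy among eigenfunctions, but assumes that the leading ones generate the central $\sigma$-field. The neural network methods of Tang and Li (2024) and Xu, Yu and Huang (2025) obtain sufficiency by nonconvex optimization, and fall outside the class studied here.

The closest mathematical work is on random projections. It is known that $d+1$ generic projections are almost surely injective on a $d$-dimensional distribution (Alberti et al., 2019; Barański, Gutman and Śpiewak, 2020), with a pointwise Hölder inverse (Barański, Gutman and Śpiewak, 2023). For time-delay embeddings, Schroer et al. (1998) conjectured that self-intersections spoil prediction at resolution $\delta$ on a set of mass $\delta^{k-d}$. Barański, Gutman and Śpiewak (2022) proved an upper bound of this form, with an arbitrarily small loss in the exponent. We owe the geometric picture to these papers. The stable recovery results of Iwen and Maggioni (2013) and Eftekhari and Wakin (2015) use a number of projections that is a multiple of $d$ depending on the geometry of the manifold.

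Our proofs need two further ingredients. The first is a mean square stability bound with exactly $d+2$ projections and no logarithmic loss. The second shows that the realized error of GSIR, although it is a fixed function of $X$ once the data are given, destroys information as independent noise would.

Section 2 sets up the problem. Section 3 gives the upper bounds and an application to downstream regression, and Section 4 gives the lower bounds. Section 5 discusses the scope of the results. The proofs are in the Appendix.

## 2 Background on regression operators and information loss

### 2.1 Notation

Let $\mathcal H_X$ and $\mathcal H_Y$ be the reproducing kernel Hilbert spaces of kernels $\kappa_X$ and $\kappa_Y$ on Euclidean sets containing the values of $X$ and $Y$. Denote the mean elements by $\mu_X,\mu_Y$, and the centered covariance operators by $\Sigma_{XX}$ and $\Sigma_{XY}:\mathcal H_Y\to\mathcal H_X$. Hats indicate their empirical versions, based on an i.i.d. sample $\mathcal D_n$ of size $n$, and $E_n$ is the sample average.

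We write $a_n\prec b_n$ if $a_n/b_n\to0$, $a_n\preceq b_n$ if this ratio is bounded, and $a_n\asymp b_n$ if $a_n\preceq b_n\preceq a_n$. The Euclidean norm is $|\cdot|$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. We identify $\sigma$-fields that agree up to null sets.

### 2.2 Regression operator and GSIR

**Assumption 1.** The kernels are bounded and continuous. The spaces $\mathcal H_X$ and $\mathcal H_Y$ are dense modulo constants in $L_2(P_X)$ and $L_2(P_Y)$.

**Assumption 2.** The eigenvalues of $\Sigma_{XX}$ satisfy $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$.

**Assumption 3.** $\Sigma_{XY}=\Sigma_{XX}^{1+\beta}S$ for some $\beta\ge0$ and some Hilbert–Schmidt operator $S$.

These conditions follow from those of Choi, Tang and Li (2026a), whose bounded operator $S$ can be taken to have finite rank. The regression operator and its estimator are
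$$
R=\Sigma_{XX}^\dagger\Sigma_{XY},\qquad \widehat R=(\widehat\Sigma_{XX}+\epsilon_nI)^{-1}\widehat\Sigma_{XY},
$$
where $\dagger$ is the Moore–Penrose inverse. Throughout we assume
$$
n^{-\alpha/(\alpha+1)}\preceq\epsilon_n\prec1. \tag{4}
$$
This range contains every sequence for which the rate (2) tends to zero.

GSIR-I uses the leading eigenpairs $(\widehat\mu_l,\widehat\phi_l)$ of $\widehat M=\widehat R\widehat R^*$. For GSIR-II, let $\widehat Q=(\widehat\Sigma_{XX}+\epsilon_nI)^{-1/2}$ and let $(\widehat\mu_l',\widehat\psi_l)$ be the eigenpairs of $\widehat M'=\widehat Q\widehat\Sigma_{XY}\widehat\Sigma_{YX}\widehat Q$. Its predictors are $\widehat\eta_l=\widehat Q\widehat\psi_l$. Only nonzero eigenvalues are used, so the predictors of both methods lie in $\operatorname{ran}(\widehat R)$. We write $M,M'$ for the population operators.

Define the $\mathcal H_Y$-valued functions
$$
m(x)=R^*\{\kappa_X(\cdot,x)-\mu_X\},\qquad \widehat m(x)=\widehat R^*\{\kappa_X(\cdot,x)-\mu_X\},
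$$
and let $\mathcal E_n^2=\int\|\widehat m-m\|^2\,dP_X$.

**Lemma 2.1.** *Under Assumptions 1–3 and (4), $m(X)=E\{\kappa_Y(\cdot,Y)\mid X\}-\mu_Y$ almost surely, and $\mathcal E_n=O_p(\rho_n)$.*

This lemma is not new. The identity is Lemma 2.3 of Choi, Tang and Li (2026a), and $\rho_n$ is the usual $L_2$ rate of kernel ridge regression (Caponnetto and De Vito, 2007; Fischer and Steinwart, 2020; Li et al., 2022). It is faster than (2) because the norm is weaker. We include a proof because Section 4 uses the expansion behind it.

### 2.3 Information loss and the dimension of the sufficient predictor

**Definition 2.2.** The *information loss* of a measurable $\mathbb R^k$-valued function $F$ is
$$
\mathcal L(F)=\big[E\|m(X)-E\{m(X)\mid F(X)\}\|^2\big]^{1/2}.
$$
If $F$ is random, it is held fixed in this formula, and $X$ is a new observation.

The loss depends on $F$ only through $\sigma\{F(X)\}$. To relate it to semiparametric inference, consider the expected conditional variance
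$$
\tau(F)=E\|\kappa_Y(\cdot,Y)-E\{\kappa_Y(\cdot,Y)\mid F(X)\}\|^2,
$$
and let $\tau_0$ be its value when we condition on all of $X$.

**Proposition 2.3.** *Under Assumptions 1 and 3, $\mathcal L(F)=0$ if and only if $Y\perp\!\!\!\perp X\mid F(X)$. Moreover, $\tau(F)-\tau_0=\mathcal L(F)^2$.*

Hence conditioning on estimated predictors $\widehat F$ moves this parameter by $o_p(n^{-1/2})$ exactly when $\mathcal L(\widehat F)=o_p(n^{-1/4})$.

Any Euclidean random vector can be encoded measurably in one real number, so the dimension $d$ in (1) is meaningful only under a regularity condition. We require the conditional distributions to form a regular $d$-parameter family.

**Assumption 4.** $m(X)=G\{f(X)\}$ almost surely, where $f$ is a measurable map into a compact convex set $\Theta\subset\mathbb R^d$. The link $G:\Theta\to\mathcal H_Y$ has a Lipschitz derivative and satisfies $\|G(\theta)-G(\theta')\|\ge c|\theta-\theta'|$.

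By Proposition 2.3, $f(X)$ then generates the central $\sigma$-field. Neither $f$ nor $G$ is assumed known.

**Proposition 2.4.** *Let $Y=f(X)+\varepsilon\in\mathbb R^d$, where $f$ is bounded and $\varepsilon$ is independent of $X$ with an arbitrary distribution. Suppose that $\kappa_Y$ is Gaussian and Assumptions 1 and 3 hold. Then Assumption 4 holds, and $R$ has infinite rank unless $f(X)$ takes finitely many values.*

## 3 Convergence rate of randomized GSIR

### 3.1 The randomized predictors

Let $\zeta_{jl}$ be independent standard normal variables, independent of the data. Define $\widehat F=(\widehat F_1,\dots,\widehat F_k)$ by
$$
\widehat F_j=\sum_l\widehat\mu_l^{1/2}\,\zeta_{jl}\,\widehat\phi_l . \tag{5}
$$
In other words, we draw $k$ functions from $N(0,\widehat M)$. Since $\widehat Q\widehat M'\widehat Q=\widehat M$, using $(\widehat\mu_l',\widehat\eta_l)$ in (5) gives the same distribution, so GSIR-I and GSIR-II have a common randomized version. The construction is the randomized range finder of Halko, Martinsson and Tropp (2011) applied to $\widehat R$. It is also related to the random compression of responses in Hsu et al. (2009).

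For the analysis, let $\{g_l\}$ be an orthonormal basis of $\mathcal H_Y$, let $\zeta_l$ be independent $N(0,I_k)$ vectors, and put $Wv=\sum_l\langle v,g_l\rangle\zeta_l$. By the singular value decomposition of $\widehat R$, we may realize (5) as
$$
\widehat F(x)=W\widehat m(x)+\text{constant}, \tag{6}
$$
with $W$ independent of the data.

### 3.2 Convergence rate of the estimated $\sigma$-field

The following quantity measures how far one can move in $\Theta$ while the projected link moves by at most $a$:
$$
\Psi(\theta,a)=\sup\big\{|\theta'-\theta|:\ \theta'\in\Theta,\ |WG(\theta')-WG(\theta)|\le a\big\}.
$$
The estimation error is projected by the same $W$ as the signal, so we need a bound that allows the tolerance to depend on $W$.

**Lemma 3.1.** *Suppose that Assumption 4 holds and $k\ge d+1$. For nonrandom $\theta\in\Theta$, $a\ge0$ and finitely many $v_i\in\mathcal H_Y$, put*
$$
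Q_0=a+\Big(\sum_i|Wv_i|^2\Big)^{1/2},\qquad \delta=a+\Big(\sum_i\|v_i\|^2\Big)^{1/2}.
$$
*Then $E\,\Psi(\theta,Q_0)^2\le C\delta^{(k-d)\wedge2}$, where $C$ depends only on $k$, $\Theta$ and $G$.*

**Theorem 3.2.** *Under Assumptions 1, 3 and 4, for every $k\ge d+1$ and every $n$,*
$$
E\{\mathcal L(\widehat F)^2\mid\mathcal D_n\}\le C\,\mathcal E_n^{(k-d)\wedge2},
$$
*where $C$ depends only on $k$, $\Theta$ and $G$. The same bound holds if $\widehat R$ is replaced by any finite-rank operator determined by the data.*

The theorem therefore applies to other regularization schemes as well. For the Tikhonov scheme, Lemma 2.1 and Markov's inequality give the following rates.

**Corollary 3.3.** *Under Assumptions 1–4 and (4), $\mathcal L(\widehat F)=O_p(\rho_n^{1/2})$ if $k=d+1$, and $\mathcal L(\widehat F)=O_p(\rho_n)$ if $k\ge d+2$. In particular, for $k\ge d+2$ and $\epsilon_n\asymp n^{-\alpha/(2\alpha b+1)}$,*
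$$
\mathcal L(\widehat F)=O_p\big(n^{-\alpha b/(2\alpha b+1)}\big)=o_p(n^{-1/4}).
$$

The last equality holds for all $\alpha>1$ and $\beta\ge0$, because $2\alpha b>1$. When $\beta\ge1/2$, the exponent exceeds $1/3$ and tends to $1/2$ as $\alpha\to\infty$.

### 3.3 Convergence rate of downstream regression

A $\sigma$-field could retain information in a form that no ordinary smoother can use. We now show that the information in (5) is accessible to nearest neighbor regression.

Let $(X_i^*,Y_i^*)$, $i=1,\dots,N$, be a second i.i.d. sample, independent of $\mathcal D_n$ and $W$, with $X_i^*\sim P_X$. Suppose that the real response $Y^*$ has bounded conditional variance and that $E(Y^*\mid X^*)=\gamma\{f(X^*)\}$ with $\gamma$ Lipschitz. Let $\widehat\gamma(x)$ be the average of $Y_i^*$ over the $J$ points $\widehat F(X_i^*)$ nearest to $\widehat F(x)$, where $J\le N/2$. To break ties, append to every point an independent coordinate uniform on $[0,1/N]$.

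**Theorem 3.4.** *Suppose that Assumptions 1, 3 and 4 hold and $k\ge d+2$. Suppose also that $P(|f(X)-\theta|\le r)\ge cr^d$ for all $r\le1$ and all $\theta$ in the support of $f(X)$. Then*
$$
E\big([\widehat\gamma(X)-\gamma\{f(X)\}]^2\mid\mathcal D_n\big)\le C\{\mathcal E_n^2+J^{-1}+(J/N)^{2/d}\}.
$$

With $J\asymp N^{2/(d+2)}$, the root mean square error is $O_p(\rho_n+N^{-1/(d+2)})$. The second term is the $d$-dimensional rate, so the two extra predictors do not affect the exponent. The first-stage error enters additively. For comparison, the uniform bounds for downstream kernel estimators in Choi, Tang and Li (2026b, Lemma 2) contain $r_n$ divided by a bandwidth.

## 4 Lower bounds for all choices of GSIR predictors

### 4.1 A model in which every projection crosses itself

The planar curve $\theta\mapsto(2\theta^2-1,\,4\theta^3-3\theta)$ crosses itself once. If $\theta$ has a density, the position on the curve determines $\theta$ almost surely. If the curve is thickened to width $\sigma$, however, its two branches overlap on a set of probability of order $\sigma$. On that set the error in recovering $\theta$ is of order one, so the root mean square error is of order $\sigma^{1/2}$.

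To turn this picture into a theorem, we must make crossings unavoidable and show that estimation really thickens the image. Say that a $C^1$ map into $\mathbb R^k$ has a *crossing* if two distinct interior points have the same image, the derivatives at both points are injective, and their ranges together span $\mathbb R^k$. Put $D=d+2$.

**Lemma 4.1.** *There is a bi-Lipschitz $C^\infty$ map $G_0:[-1,1]^d\to\mathbb R^D$ such that $PG_0$ has a crossing for every $k\times D$ matrix $P$ of rank $k\in\{d,d+1\}$.*

Fix $d\ge1$ and $\alpha>1$, and take any $p\ge2d+2$ with $(\alpha-1)p>D$. Let $X$ be uniform on $[0,2\pi]^p$, which we identify with the torus $\mathbb T^p$. Write $x=(t,s)\in\mathbb T^d\times\mathbb T^{p-d}$, and set
$$
f(x)=(\cos t_1,\dots,\cos t_d),\qquad \kappa_X(x,x')=\sum_{\nu\in\mathbb Z^p\setminus\{0\}}|\nu|^{-\alpha p}e^{\mathrm i\nu^\top(x-x')}.
$$
This is the periodic Sobolev kernel.

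Let $Y$ take values in the $D+1$ vertices of a regular simplex centered at $0\in\mathbb R^D$. Let $\kappa_Y(y,y')=y^\top y'$, so that $\mathcal H_Y=\mathbb R^D$. The class probabilities are specified by
$$
E(Y\mid X)=AG_0\{f(X)\}, \tag{7}
$$
where $A$ is an invertible matrix small enough that $AG_0$ takes values in the interior of the simplex.

In this model $\mu_X=0$, and $\Sigma_{XX}$ multiplies the $\nu$th Fourier coefficient by $|\nu|^{-\alpha p}$. Also $Rg=g^\top m$, where $m(x)=E(Y\mid X=x)-EY$ is a $C^\infty$ function of $t$ alone. Assumptions 1–4 therefore hold, for every $\beta\ge0$.

### 4.2 Distribution of the estimation error

Let $m_n$ be the analogue of $m$ for $R_n=(\Sigma_{XX}+\epsilon_nI)^{-1}\Sigma_{XY}$. It also depends only on $t$, and $m_n\to m$ in $C^1$ by dominated convergence of the Fourier series. Put $e_n=(\widehat m-m_n)/\sigma_n$. In what follows, $ds$ is the uniform probability measure on $\mathbb T^{p-d}$.

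**Lemma 4.2.** *In model (7), under (4), there is $c>0$ such that the following holds with probability tending to one. For all $t\in\mathbb T^d$ and all Borel subsets $H$ of the unit ball of $\mathbb R^D$,*
$$
\int\mathbf 1\{e_n(t,s)\in H\}\,ds\ge c\operatorname{Leb}(H).
$$

The data are held fixed in this integral. Thus the irrelevant coordinates of a new observation, acting through the realized estimator, supply a component of uniform noise of size $\sigma_n$.

### 4.3 Optimality of $d+2$ predictors

**Theorem 4.3.** *In model (7), under (4), there is $c>0$ such that the following holds with probability tending to one. Simultaneously for all $k$ and all $F=(F_1,\dots,F_k)$ with $F_j\in\operatorname{ran}(\widehat R)$,*
$$
\mathcal L(F)\ge\begin{cases}c,&k\le d,\\ c\,\sigma_n^{1/2}=c\,n^{-1/4}\epsilon_n^{-1/(4\alpha)},&k=d+1,\\ c\,\sigma_n,&k\ge d+2.\end{cases}
$$

Because the bound is simultaneous, it covers every rule for selecting predictors from $\operatorname{ran}(\widehat R)$, including rules that use the true distribution. At the tuning of Corollary 3.3 we have $\sigma_n\asymp\rho_n$, so both rates of that corollary are attained. The next result shows that the failure at $k=d+1$ occurs even when the population predictors lose no information.

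**Corollary 4.4.** *For Lebesgue almost every admissible $A$ in (7), and every tuning with $r_n\to0$, the following hold for both GSIR-I and GSIR-II.*

1. *The first $d+1$ population predictors generate the central $\sigma$-field.*
2. *Up to sign, each is estimated at the rate $O_p(r_n)$ in $\mathcal H_X$, and hence uniformly. For $\beta=1$ and $\epsilon_n\asymp n^{-\alpha/(3\alpha+1)}$, this rate is $n^{-\alpha/(3\alpha+1)}\prec n^{-1/4}$.*
3. *The vector $F$ of the first $d+1$ estimated predictors satisfies $n^{1/4}\mathcal L(F)\to\infty$ and $n^{1/2}\{\tau(F)-\tau_0\}\to\infty$ in probability.*

Finally, the random combinations in Section 3 cannot be replaced by any fixed number $k$ of leading eigenfunctions. To see this, take $d=1$, a simplex in $\mathbb R^{k+1}$, and
$$
E(Y\mid X)=(a\cos2t,\ a\cos4t,\ \dots,\ a\cos2kt,\ a'\cos t)
$$
with small $a,a'>0$. Assumptions 1–4 hold with $f=\cos t$. If $a'/a$ is small enough, the first $k$ population predictors of either method span $\cos2t,\dots,\cos2kt$. These do not determine the sign of $f$.

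## 5 Concluding discussions

The rank of the regression operator, the dimension of the sufficient predictor and the number of predictors needed for inference are three different quantities. For a regular $d$-dimensional link the rank can be infinite, and $d+1$ random predictors identify the central $\sigma$-field. The smallest number of GSIR predictors that always preserves the convergence rate is $d+2$. To apply (5), one needs only an upper bound on $d$.

The proofs in Section 3 use the sample spaces only through the kernels and the existence of regular conditional distributions. They therefore apply without change to functional SDR, where $X$ and $Y$ lie in separable Hilbert spaces.

Theorem 4.3 concerns predictors in the range of the Tikhonov estimator, with tuning in (4). It is not a minimax bound over all procedures, and it does not cover nonlinear combinations of more than $k$ eigenfunctions. It is also a worst-case statement, and particular models can need fewer predictors. The central $\sigma$-field in (7) is not complete. We have not determined whether completeness allows a data-driven choice of fewer than $d+2$ linear combinations to attain the full rate.

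## Appendix

## A Proofs of results in Section 2

**Proof of Lemma 2.1.** Write $\Sigma=\Sigma_{XX}$. Since $\Sigma R=\Sigma_{XY}$, the variable $g(Y)-(Rg)(X)$ is uncorrelated with every member of $\mathcal H_X$, for each $g\in\mathcal H_Y$. By denseness, its conditional mean given $X$ is constant. Letting $g$ run through a countable basis proves the identity.

It follows that $U=\kappa_Y(\cdot,Y)-\mu_Y-m(X)$ is bounded, that $E(U\mid X)=0$, and that $\widehat\Sigma_{XY}=\widehat\Sigma_{XU}+\widehat\Sigma R$. Put
$$
V=(\Sigma+\epsilon_nI)^{-1},\qquad \xi=V^{1/2}\{\kappa_X(\cdot,X)-\mu_X\},\qquad \Delta=V^{1/2}(\widehat\Sigma-\Sigma)V^{1/2}.
$$
By Assumption 2, $E\|\xi\|^2=\sum_j\lambda_j/(\lambda_j+\epsilon_n)\le C\epsilon_n^{-1/\alpha}$. Computing second moments gives
$$
\|E_n\xi\|=O_p(\sigma_n),\qquad \|E_n(\xi\otimes U)\|_{\rm HS}=O_p(\sigma_n),\qquad \|E_nU\|=O_p(n^{-1/2}).
$$
For $R_n=V\Sigma_{XY}$, Assumption 3 gives
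$$
\|V^{-1/2}(R-R_n)\|_{\rm HS}\le\|S\|_{\rm HS}\sup_{0<\lambda\le\lambda_1}\frac{\epsilon_n\lambda^\beta}{(\lambda+\epsilon_n)^{1/2}}\le C\epsilon_n^b .
$$

We use the following operator Bernstein inequality (Minsker, 2017, in the form given in the appendix of Fischer and Steinwart, 2020). Let $T_i$ be i.i.d. self-adjoint Hilbert–Schmidt operators with $\|T_i\|_{\rm OP}\le L$ and $ET_i^2\le\mathcal V$, where $\mathcal V$ is trace class. Put $\ell=\log(2e\operatorname{tr}\mathcal V/\|\mathcal V\|_{\rm OP})$. Then, for $z\ge1$, with probability at least $1-2e^{-z}$,
$$
\|E_nT-ET\|_{\rm OP}\le Cz\{L\ell/n+(\|\mathcal V\|_{\rm OP}\,\ell/n)^{1/2}\}.
$$

Let $L_n\le C/\epsilon_n$ be an almost sure bound on $\|\xi\|^2$. Apply the inequality with $T=\xi\otimes\xi$ and $\mathcal V=L_n\Sigma V$. Since $\Delta=(E_n-E)(\xi\otimes\xi)-E_n\xi\otimes E_n\xi$, we obtain
$$
\|\Delta\|_{\rm OP}=O_p(\delta_n),\qquad \delta_n=\{L_n\log(1/\epsilon_n)/n\}^{1/2},
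$$
and $\delta_n\to0$ by (4).

The identity $\epsilon_nR_n=\Sigma(R-R_n)$ implies
$$
(\widehat\Sigma+\epsilon_nI)(\widehat R-R_n)=\widehat\Sigma_{XU}+(\widehat\Sigma-\Sigma)(R-R_n).
$$
Equivalently,
$$
V^{-1/2}(\widehat R-R_n)=(I+\Delta)^{-1}\{E_n(\xi\otimes U)-E_n\xi\otimes E_nU+\Delta V^{-1/2}(R-R_n)\}.
$$
Consequently,
$$
\|V^{-1/2}(\widehat R-R_n)-E_n(\xi\otimes U)\|_{\rm HS}=O_p(\delta_n\rho_n+n^{-1/2}\sigma_n). \tag{8}
$$
Combining these bounds gives $\mathcal E_n=\|\Sigma^{1/2}(\widehat R-R)\|_{\rm HS}\le\|V^{-1/2}(\widehat R-R)\|_{\rm HS}=O_p(\rho_n)$. ∎

**Proof of Proposition 2.3.** The loss vanishes if and only if $E\{g(Y)\mid X\}=E\{g(Y)\mid F(X)\}$ for all $g\in\mathcal H_Y$. By denseness this equality extends to $L_2(P_Y)$, where it is equivalent to conditional independence. The second claim holds because $\kappa_Y(\cdot,Y)-E\{\kappa_Y(\cdot,Y)\mid F(X)\}$ is the orthogonal sum of $U$ and $m(X)-E\{m(X)\mid F(X)\}$. ∎

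**Proof of Proposition 2.4.** Let $\Theta$ be a closed ball containing the range of $f$, and let $G(\theta)=E\kappa_Y(\cdot,\theta+\varepsilon)-\mu_Y$. Let $\Lambda$ be the Gaussian spectral measure of $\kappa_Y$, and let $\varphi$ be the characteristic function of $\varepsilon$. Then $G(\theta)+\mu_Y$ corresponds, under a linear isometry, to $e^{\mathrm i\omega^\top\theta}\varphi(\omega)\in L_2(\Lambda)$. Since $\Lambda$ has all moments, $G$ is $C^\infty$.

Choose $\omega_0>0$ such that $|\varphi|\ge1/2$ on $\{|\omega|\le\omega_0\}$ and $\omega_0\operatorname{diam}\Theta\le1$. Then
$$
\|G(\theta)-G(\theta')\|^2\ge\frac1{16}\int_{|\omega|\le\omega_0}\{\omega^\top(\theta-\theta')\}^2\,\Lambda(d\omega)\ge c|\theta-\theta'|^2.
$$
Distinct exponentials are linearly independent on this ball, so the points $G(\theta)$ are affinely independent. As $G\{f(X)\}\in\operatorname{ran}(R^*)$ almost surely, finite rank forces $f(X)$ to take finitely many values. ∎

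## B Proofs of results in Section 3

Since $G$ is Lipschitz, the Gaussian process $WG$ has a continuous version, and its defining series converges uniformly by the Itô–Nisio theorem. Given the data, $W$ is therefore almost surely a well-defined linear map on the span of $G(\Theta)$ and the finite-dimensional space $\operatorname{ran}(\widehat R^*)$.

**Proof of Lemma 3.1.** We may assume $0<\delta<\operatorname{diam}\Theta$. Larger $\delta$ is trivial, and the case $\delta=0$ follows by letting $a\downarrow0$.

Fix $r\in[\delta,\operatorname{diam}\Theta)$ and put $\eta=\delta/r$. Let $\mathcal A_r$ be the event that some $\theta'\in\Theta$ with $r<|\theta'-\theta|\le2r$ satisfies $|WG(\theta')-WG(\theta)|\le Q_0$.

*Covering the chords.* For $\theta'=\theta+\varrho\omega\in\Theta$ with $\varrho>0$ and $|\omega|=1$, define
$$
u(\varrho,\omega)=\frac{G(\theta+\varrho\omega)-G(\theta)}{\varrho}=\int_0^1\nabla G(\theta+z\varrho\omega)\,\omega\,dz .
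$$
By Assumption 4, $\|u\|\ge c$, and $u$ is Lipschitz in $(\varrho,\omega)$ with a constant independent of $\theta$ and $r$. Partition the admissible part of $(r,2r]\times\mathbb S^{d-1}$ into at most
$$
C(1+r/\eta)\,\eta^{1-d} \tag{9}
$$
cells of diameter at most $\eta$.

*The probability of one cell.* Fix a cell and a value $u_0$ of $u$ on it. Set
$$
Q(W)=\sup_{\rm cell}|W(u-u_0)|+Q_0/r.
$$
If $\mathcal A_r$ occurs through a point of this cell, then $|Wu_0|\le Q(W)$. The supremum is indexed by a Lipschitz image of a subset of $\mathbb R^{d+1}$ of diameter at most $\eta$. Dudley's entropy bound and Gaussian concentration, together with $EQ_0^k\le C\delta^k$, give $EQ(W)^k\le C\eta^k$.

Let $\bar u=u_0/\|u_0\|$ and $W'v=Wv-\langle v,\bar u\rangle W\bar u$. Then $W'$ is independent of $W\bar u\sim N(0,I_k)$, and
$$
|Q(W)-Q(W')|\le C\eta|W\bar u|.
$$
In particular, $EQ(W')^k\le C\eta^k$. If $\eta$ is below a suitable constant, $|Wu_0|\le Q(W)$ implies $|W\bar u|\le CQ(W')$. Conditioning on $W'$ and bounding the normal density, we obtain
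$$
P\{|Wu_0|\le Q(W)\}\le C\,EQ(W')^k\le C\eta^k .
$$
For the remaining $\eta\le1$, the bound $C\eta^k$ holds after enlarging $C$.

*Summing over scales.* Let $j=(k-d)\wedge2$. By (9), $P(\mathcal A_r)\le C(\eta^{j+1}+r\eta^j)$. Summing over $r=2^i\delta<\operatorname{diam}\Theta$, $i\ge0$, gives
$$
E\,\Psi(\theta,Q_0)^2\le\delta^2+\sum_r4r^2P(\mathcal A_r)\le\delta^2+C\sum_r\big(\delta^{j+1}r^{1-j}+\delta^jr^{3-j}\big).
$$
For $j=2$, both sums are geometric and at most $C\delta^2$. For $j=1$, their total is at most $C\delta^2\{1+\log(\operatorname{diam}\Theta/\delta)\}+C\delta\le C\delta$. ∎

**Proof of Theorem 3.2.** Condition on the data, and put $e=\widehat m-m$. For fixed $W$, let $X\sim P_X$, and let $X'$ be a conditionally independent copy of $X$ given $\widehat F(X)$. Then $X'\sim P_X$ and $\widehat F(X')=\widehat F(X)$. With $\theta=f(X)$ and $\theta'=f(X')$,
$$
\mathcal L(\widehat F)^2=\tfrac12E\|m(X)-m(X')\|^2\le C\,E|\theta-\theta'|^2 .
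$$
By (6), $|WG(\theta)-WG(\theta')|\le2\max\{|We(X)|,|We(X')|\}$. Whichever term attains the maximum, we have
$$
|\theta-\theta'|^2\le\Psi(\theta,2|We(X)|)^2+\Psi(\theta',2|We(X')|)^2 .
$$
Therefore
$$
\mathcal L(\widehat F)^2\le C\int\Psi\{f(x),2|We(x)|\}^2\,dP_X(x).
$$
By Fubini's theorem, Lemma 3.1 and Jensen's inequality, the expectation of the right-hand side over $W$ is at most
$$
C\int\|e\|^{(k-d)\wedge2}\,dP_X\le C\mathcal E_n^{(k-d)\wedge2}.
$$
No property of $\widehat R$ other than finite rank was used. ∎

**Proof of Theorem 3.4.** Condition on $\mathcal D_n$, and give the test point the index $0$. Write $\theta_i,\widehat m_i,e_i$ for the values of $f,\widehat m,e$ at the $i$th point. Let $I$ be the set of the $J$ selected neighbors. The variance term is at most $C/J$, and the squared bias is at most $CJ^{-1}\sum_{i\in I}|\theta_i-\theta_0|^2$.

We use Stone's lemma (Györfi et al., 2002, Chapter 6). In a Euclidean space of fixed dimension, in the absence of ties, a point is among the $J$ nearest neighbors of at most $CJ$ other points. By exchangeability, for i.i.d. points carrying nonnegative marks, the expected average mark of the neighbors of point $0$ is at most $C$ times the expected mark.

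Let $I'$ index the $2J$ nearest neighbors of $\theta_0$ among the $\theta_i$, with ties broken in the same way. This set does not depend on $W$. Let $\varrho'$ be the distance from $\theta_0$ to the $2J$th closest $\theta_i$. By the mass condition, $c(\varrho')^d$ is stochastically dominated by a $\operatorname{Beta}(2J,N+1-2J)$ variable, whose second moment is at most $C(J/N)^2$. Hence
$$
E\max_{i\in I'}|\theta_i-\theta_0|^2\le E(\varrho'+1/N)^2\le C(J/N)^{2/d}. \tag{10}
$$

Let $\varrho$ be the distance to the farthest neighbor in $I$, measured between the values of $\widehat F$ with the extra coordinate appended. At least $J$ members of $I'$ are at distance at least $\varrho$ in this metric. Thus $\varrho^2\le2N^{-2}+J^{-1}\sum_{i\in I'}|W(\widehat m_i-\widehat m_0)|^2$, and
$$
2(\varrho+|We_0|)\le Q_0:=\frac3N+3\Big\{|We_0|^2+\frac1J\sum_{i\in I'}|W(\widehat m_i-\widehat m_0)|^2\Big\}^{1/2}.
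$$
For $i\in I$, we have $|WG(\theta_i)-WG(\theta_0)|\le\varrho+|We_0|+|We_i|\le\max(Q_0,2|We_i|)$. It follows that
$$
\frac1J\sum_{i\in I}|\theta_i-\theta_0|^2\le\Psi(\theta_0,Q_0)^2+\frac1J\sum_{i\in I}\Psi(\theta_i,2|We_i|)^2 .
$$

For the second term, apply Stone's lemma conditionally on $W$, and then Lemma 3.1. Its expectation is at most $C\mathcal E_n^2$. For the first term, apply Lemma 3.1 conditionally on all the points. Its expectation is at most
$$
C\,E\Big\{N^{-2}+\|e_0\|^2+\frac1J\sum_{i\in I'}\big(\|e_i\|^2+|\theta_i-\theta_0|^2\big)\Big\}.
$$
By Stone's lemma for $I'$ and (10), this is at most $C\{\mathcal E_n^2+(J/N)^{2/d}\}$. ∎

## C Proofs of results in Section 4

**Proof of Lemma 4.1.** Having a crossing depends only on the row space of $P$. It thus suffices to consider the compact set of matrices with $k\in\{d,d+1\}$ orthonormal rows.

Given such a $P$, choose $d$-dimensional subspaces $E_1,E_2$ whose sum is its row space, which is possible since $d\le k\le2d$. Choose a unit vector $v\in\ker P$. The closed unit disc of $E_1$ and the translate by $v$ of the closed unit disc of $E_2$ are disjoint. The restriction of $P$ to this pair of discs has a crossing at their centers.

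By the implicit function theorem, the same pair gives a crossing for all matrices near $P$. By compactness, finitely many pairs serve all $P$. Translating both discs of a pair by the same vector preserves crossings. We may therefore assume that all these target discs are disjoint from one another and from the cube $[-1,1]^d\times\{0\}$. Choose equally many disjoint closed source discs in the relative interior of the cube.

We now use the disc theorem (Hirsch, 1976, Chapter 8, Theorem 3.1). For any two smooth embeddings of the closed $d$-disc in a connected manifold without boundary of dimension greater than $d$, a compactly supported diffeomorphism carries one to the other.

Move the source discs onto the targets one at a time. At step $i$, apply the theorem in the complement of the targets with index below $i$ and the sources with index above $i$. This open set is connected, because the removed discs have codimension two. Each diffeomorphism extends by the identity to $\mathbb R^D$. Their composition carries every source disc onto its target, and its restriction to the cube is the required $G_0$. ∎

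**Proof of Lemma 4.2.** Put $h=\epsilon_n^{1/(\alpha p)}$, so that $\sigma_n^2=(nh^p)^{-1}$. Both $h$ and $\sigma_n$ tend to zero.

*Step 1: linearization.* We use an equivalent kernel in the sense of Silverman (1984). Define
$$
q(\omega)=\frac1{1+|\omega|^{\alpha p}},\qquad K(z)=\int_{\mathbb R^p}q(\omega)e^{\mathrm i\omega^\top z}\,d\omega,\qquad K_h(x)=\sum_{j\in\mathbb Z^p}K\Big(\frac{x+2\pi j}h\Big).
$$
Since $\alpha p>p+D$, for each multi-index $\gamma$ with $|\gamma|\le D$ the function $\omega^\gamma q(\omega)$ has continuous integrable derivatives up to order $p+1$. Integration by parts gives $|\partial^\gamma K(z)|\le C(1+|z|)^{-p-1}$. Hence
$$
h^{|\gamma|}|\partial^\gamma K_h(x)|\le C(1+|x|_{\mathbb T}/h)^{-p-1},\qquad|\gamma|\le D, \tag{11}
$$
where $|x|_{\mathbb T}$ is the distance from $0$ on the torus.

The Fourier coefficients of $K_h$ are $h^pq(h\nu)$. With $V$ as in Appendix A, it follows that $V\kappa_X(\cdot,x)=h^{-p}K_h(\cdot-x)-1$. In particular $\|\xi\|^2\le Ch^{-p}$, so (8) holds with $\delta_n\asymp\sigma_n\log^{1/2}(1/\epsilon_n)$ and $b=1$.

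If $u\in\mathcal H_X$ has Fourier coefficients $u_\nu$, then $\|V^{-1/2}u\|^2=\sum_\nu|u_\nu|^2/q(h\nu)$. By the Cauchy–Schwarz inequality,
$$
\|u\|_\infty+h\|\nabla u\|_\infty\le\sum_\nu(1+h|\nu|)|u_\nu|\le Ch^{-p/2}\|V^{-1/2}u\|. \tag{12}
$$

Define
$$
Z_n(x)=\sigma_n\sum_{i=1}^nK_h(x-X_i)U_i .
$$
The operator $V^{1/2}E_n(\xi\otimes U)$ maps $g$ to $g^\top(\sigma_nZ_n-E_nU)$. By (8) and (12),
$$
\|e_n-Z_n\|_\infty+h\|\nabla(e_n-Z_n)\|_\infty=O_p\big\{\epsilon_n^{-1/(2\alpha)}(\epsilon_n+\sigma_n)\log^{1/2}(1/\epsilon_n)+\sigma_n+h^{p/2}\big\}=o_p(1). \tag{13}
$$
The last equality uses $\alpha>1$ and (4), which gives $\epsilon_n^{-1/(2\alpha)}\sigma_n\preceq n^{-1/2+1/(\alpha+1)}$.

*Step 2: a local Gaussian limit.* Let $\iota:\mathbb R^D\to\mathbb R^p$ be the inclusion into the first $D$ coordinates of $s$. It exists because $p-d\ge D$. Let $B$ be the closed ball of radius $2$ in $\mathbb R^D$, and give $\mathcal C=C^1(B;\mathbb R^D)$ the norm $\sup|u|+\sup\|\nabla u\|_{\rm OP}$. Put
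$$
Z_{n,x}(w)=Z_n(x+h\iota w),\qquad \chi(u)=(1-4\|u-\mathrm{id}\|_{\mathcal C})_+ .
$$
We claim that
$$
\liminf_n\ \inf_xE\chi(Z_{n,x})>0. \tag{14}
$$
By compactness, it suffices to show that $E\chi(Z_{n,x_n})$ has a positive limit along any subsequence on which $x_n\to x_0$.

By (11), $E|\partial_w^\gamma Z_{n,x}(w)|^2\le C$ for $|\gamma|\le D$. The Sobolev space $W^{D,2}(B)$ embeds compactly in $C^1(B)$, because $D>D/2+1$. Hence $Z_{n,x_n}$ is tight in $\mathcal C$.

Let $\Gamma(x)=\operatorname{var}(Y\mid X=x)$. It is continuous, and it is positive definite because all class probabilities are positive. A change of variables, dominated convergence using (11), and Plancherel's identity give
$$
E\{Z_{n,x_n}(w)Z_{n,x_n}(w')^\top\}\to\Gamma(x_0)\int_{\mathbb R^p}q(\omega)^2e^{\mathrm i\omega^\top\iota(w-w')}\,d\omega .
$$
The summands of $Z_n$ are independent, centered and bounded by $C\sigma_n\to0$. By Lindeberg's theorem and tightness, $Z_{n,x_n}$ converges weakly in $\mathcal C$ to a centered Gaussian element $Z$ with this covariance.

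We check that $Z$ has full support. The support of a centered Gaussian measure on a separable Banach space is a closed linear subspace. If it were proper, a nonzero continuous functional $\ell=(\ell_1,\dots,\ell_D)$ would vanish on it. Put $\widehat\ell_j(\omega)=\ell_j(w\mapsto e^{\mathrm i\omega^\top\iota w})$. Then
$$
0=\operatorname{var}\{\ell(Z)\}=\int q(\omega)^2\,\widehat\ell(\omega)^*\Gamma(x_0)\widehat\ell(\omega)\,d\omega ,
$$
so the continuous function $\widehat\ell$ vanishes identically. Trigonometric polynomials are dense in $C^1(B)$, so $\ell=0$, a contradiction. Thus $E\chi(Z)>0$, which proves (14).

*Step 3: concentration, uniformly in $t$.* Let $\Phi_n(t)=\int\chi(Z_{n,(t,s)})\,ds$. By (14), there is $c_1>0$ such that $E\Phi_n(t)\ge3c_1$ for all $t$ and all large $n$. By (11), replacing one observation changes $\Phi_n(t)$ by at most
$$
C\sigma_n\sup_{x'}\int\{1+|(t,s)-x'|_{\mathbb T}/h\}^{-p-1}\,ds\le C\sigma_nh^{p-d}.
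$$
Since $n\sigma_n^2h^{2(p-d)}=h^{p-2d}\le h^2$, McDiarmid's inequality gives
$$
P\{\Phi_n(t)<2c_1\}\le\exp(-c/h^2).
$$

The $\nu$th Fourier coefficient of $Z_n$ has expected norm at most $Ch^{p/2}q(h\nu)$. Summing over $\nu$ gives $E\|\nabla^jZ_n\|_\infty\le Ch^{-j-p/2}$ for $j=1,2$. The Lipschitz constant of $\Phi_n$ is therefore $O_p(h^{-1-p/2})$. A net of mesh $h^{2+p/2}$ in $\mathbb T^d$ has cardinality polynomial in $1/h$. A union bound over this net yields
$$
P\Big\{\inf_t\Phi_n(t)\ge c_1\Big\}\to1. \tag{15}
$$

*Step 4: conclusion.* Work on the event where $\inf_t\Phi_n(t)\ge c_1$ and the left-hand side of (13) is at most $1/4$. Fix $t$. For a set of $s$ of measure at least $c_1$, the map $u_s(w)=e_n\{(t,s)+h\iota w\}$ satisfies $\|u_s-\mathrm{id}\|_{\mathcal C}\le1/2$.

For such an $s$ and any $|y|\le1$, the map $w\mapsto y+w-u_s(w)$ is a contraction of $B$ into itself. Its fixed point solves $u_s(w)=y$, so $u_s(B)\supseteq H$. Since $u_s$ is $3/2$-Lipschitz, $\operatorname{Leb}\{u_s^{-1}(H)\}\ge(2/3)^D\operatorname{Leb}(H)$. By translation invariance in $s$,
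$$
\int\mathbf 1\{e_n(t,s)\in H\}\,ds=\int\frac{\operatorname{Leb}\{u_s^{-1}(H)\}}{\operatorname{Leb}(B)}\,ds\ge c\operatorname{Leb}(H).
$$
By (13) and (15), the event has probability tending to one. ∎

**Proof of Theorem 4.3.** Every $F$ in the theorem equals $P\widehat m$ for some $k\times D$ matrix $P$. The loss depends only on the row space of $P$, and does not increase when that space is enlarged. We may therefore assume that $k\in\{d,d+1,d+2\}$ and that $P$ has orthonormal rows.

For $u\in C^1(\mathbb T^d;\mathbb R^k)$ and $\sigma>0$, define
$$
\mathcal I(u,\sigma)=\inf_a\int_{\mathbb R^k}\int_{\mathbb T^d}\mathbf 1\{|y-u(t)|\le\sigma/2\}\,|m(t)-a(y)|^2\,dt\,dy,
$$
where the infimum is over Borel maps $a:\mathbb R^k\to\mathbb R^D$. On the event of Lemma 4.2, for every $P$ and $a$,
$$
\int|m-a(P\widehat m)|^2\,dP_X\ge c\int_{\mathbb T^d}\int_{|z|\le1}\big|m(t)-a\{Pm_n(t)+\sigma_nPz\}\big|^2\,dz\,dt .
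$$
The image under $P$ of Lebesgue measure on the unit ball has density bounded below on the ball of radius $1/2$. Hence
$$
\mathcal L(P\widehat m)^2\ge c\,\sigma_n^{-k}\,\mathcal I(Pm_n,\sigma_n). \tag{16}
$$
It remains to bound the deterministic quantity $\mathcal I$, uniformly in $P$.

*The cases $k=d$ and $k=d+1$.* Fix $P_0$. The map $t\mapsto(\cos t_1,\dots,\cos t_d)$ is a diffeomorphism from $(0,\pi)^d$ onto $(-1,1)^d$. By Lemma 4.1 applied to $P_0A$, the map $u_0=P_0m$ has a crossing at some pair $(t_0,t_0')$ with $m(t_0)\ne m(t_0')$.

Apply the implicit function theorem to the equation $u(t)=u(t')$, treating $u\in C^1$ as a parameter. For $u$ near $u_0$, we obtain solutions $(t_u(z),t_u'(z))$ that form a graph over a fixed ball of $z\in\mathbb R^{2d-k}$ and are jointly $C^1$ in $(u,z)$. If $2d=k$, this ball is a single point.

The derivative of $z\mapsto u_0\{t_{u_0}(z)\}$ at the center is injective. Indeed, a tangent vector $(\dot t,\dot t')$ to the solution set satisfies $\nabla u_0(t_0)\dot t=\nabla u_0(t_0')\dot t'$, and both of these derivatives are injective. After shrinking the ball and the neighborhood of $u_0$, we may assume that:

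- the maps $z\mapsto u\{t_u(z)\}$ are uniformly bi-Lipschitz;
- $|m\{t_u(z)\}-m\{t_u'(z)\}|\ge c$;
- every $u$ in the neighborhood has Lipschitz constant at most $L$.

For small $\sigma$, there are thus at least $c\sigma^{-(2d-k)}$ values $u(t)=u(t')$ of this form at mutual distances at least $\sigma$. The balls of radius $\sigma/4$ around them are disjoint and have total volume at least $c\sigma^{2(k-d)}$.

Let $y$ lie in one of these balls, with associated pair $(t,t')$. For $|v|\le\sigma/(4L)$, both $t+v$ and $t'+v$ satisfy the indicator in $\mathcal I$, and
$$
|m(t+v)-a(y)|^2+|m(t'+v)-a(y)|^2\ge\tfrac12|m(t+v)-m(t'+v)|^2\ge c .
$$
The inner integral at $y$ is therefore at least $c\sigma^d$. This gives $\mathcal I(u,\sigma)\ge c\sigma^{2k-d}$ throughout the neighborhood of $u_0$.

Finitely many such neighborhoods cover the compact set of all maps $Pm$. Since $m_n\to m$ in $C^1$, they cover all $Pm_n$ for large $n$. By (16), $\mathcal L(P\widehat m)^2\ge c\sigma_n^{k-d}$, uniformly in $P$.

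*The case $k=d+2$.* We may take $P=I$. Let $L$ bound the Lipschitz constants of the $m_n$, and let $v=(\sigma_n/(4L),0,\dots,0)$. If $|y-m_n(t)|\le\sigma_n/4$, then both $t$ and $t+v$ satisfy the indicator in $\mathcal I$. The same two-point inequality gives
$$
\mathcal I(m_n,\sigma_n)\ge c\,\sigma_n^k\int|m(t+v)-m(t)|^2\,dt\ge c\,\sigma_n^{k+2},
$$
because $\partial m/\partial t_1$ is not identically zero. By (16), $\mathcal L(\widehat m)^2\ge c\sigma_n^2$. ∎

**Proof of Corollary 4.4.** Let $\mathcal S$ be the span of the centered coordinates of $G_0\circ f$. It has dimension $D$: if $v^\top G_0$ were constant for some $v\neq0$, a matrix with row $v^\top$ could not give a crossing. For every admissible $A$, we have $\operatorname{ran}(R)=\mathcal S$.

Apply Theorem 3.2 with $R$ in place of $\widehat R$ and $k=d+1$. It shows that $d+1$ independent nondegenerate Gaussian elements of $\mathcal S$ almost surely have zero loss. Hence almost every hyperplane of $\mathcal S$ generates $\sigma\{f(X)\}$. This property of a hyperplane does not involve $A$.

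In an $\mathcal H_X$-orthonormal basis of $\mathcal S$, the operator $M=RR^*$ has matrix $(AT)^\top AT$ for a fixed invertible $T$. If $AT$ has independent standard normal entries, this matrix almost surely has distinct eigenvalues, and the span of its first $d+1$ eigenvectors is uniformly distributed. The corresponding law of $A$ is equivalent to Lebesgue measure. So for almost every $A$, the eigenvalues are distinct and part 1 holds for GSIR-I.

The operator $\Sigma_{XX}^{1/2}$ maps $\mathcal S$, with the $L_2(P_X)$ norm, isometrically into $\mathcal H_X$, and $M'=\Sigma_{XX}^{1/2}M\Sigma_{XX}^{1/2}$. The same argument in an $L_2(P_X)$-orthonormal basis gives both conclusions for GSIR-II.

For part 2, we use Corollaries 3.6 and 4.4 of Choi, Tang and Li (2026a). They give the rate (2) for each predictor of GSIR-I and GSIR-II under the following conditions: Assumptions 1–3 with $\beta>0$, finite rank, distinct nonzero eigenvalues, domination of the laws of $X$ given $Y$, and generation of the central $\sigma$-field by as many functions in $\mathcal H_X$ as the rank. All of these hold here with rank $d+2$, since $Y$ takes finitely many values and the coordinates of $m$ generate $\sigma\{f(X)\}$.

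Part 3 follows from Theorem 4.3 and Proposition 2.3, because $\epsilon_n\to0$. ∎
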